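\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\begin{document}

\title{A universal switching law for a linear system with Gaussian noise at the control parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system is steered by a bounded scalar open-loop control, multiplied by a Gaussian process of local Hurst index $H\in(0,1)$. The probability that the final state lies in a given Borel set is maximized. Under smoothness and nondegeneracy assumptions, including a strengthened condition of Legendre type, we describe how an optimal control enters and leaves a singular arc. Suppose that $H>1/2$ and that the singular control does not tend to a control bound at the junction. Then the distances from the switching times to the junction are asymptotic to $C\rho^{k}$, where $\rho$ solves an explicit equation and depends on $H$ alone. For $H\le 1/2$ the switching function keeps its sign near the junction. We show that the switching law does occur for Mat\'ern noise with $H>1/2$ and a nearby half-space as the goal, and that it survives small perturbations of these problems.
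\end{abstract}

\section{Introduction}

\label{intro}

The subject of this paper is the problem
\begin{gather}
\left\{
\begin{array}{l}
\frac{d}{dt}\mathbf{x}=A(t)\mathbf{x}+\xi(t)B(t)u(t)+\mathbf{f}(t),\quad 0\le t\le 1,\\
\mathbf{x}(0)=\mathbf{x}_{0},
\end{array}
\right. \label{sys}\\
\varphi(u)=\mathbf{P}\left(\mathbf{x}_{u}(1)\in\mathbf{Q}\right)\rightarrow\max_{|u(\cdot)|\le 1}, \label{fun}
\end{gather}
in which $u$ is a deterministic scalar control and $\xi$ is a scalar random process.

Smirnov \cite{Smirnov} treated noise that is constant on finitely many given intervals, and obtained an existence theorem and a maximum principle. We ask what the optimal controls look like when the noise is a continuous Gaussian process whose increments have size $|t-s|^{H}$. The control then appears in its own switching function, through an integral operator that gains $2H+1$ derivatives. Singular arcs arise, and they have the fractional order $H+1/2$.

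Our main result (theorem 4) concerns an end $\tau$ of a singular arc at which a strengthened Legendre condition holds. Let $1/2<H<1$, and suppose that the singular control does not tend to $\pm1$ at $\tau$. Then, under the assumptions of sec.~\ref{state}, the control is bang-bang on the other side of $\tau$, and its switching times satisfy
\begin{equation}
|\tau_{k}-\tau|=C\rho^{k}\left(1+O(\vartheta^{k})\right),\qquad C>0,\quad 0<\vartheta<1. \label{law}
\end{equation}
Here $\rho=\rho(H)$ is the only root in $(0,1/7]$ of the equation
\begin{equation}
\sum_{k\in\mathbb{Z}}(-1)^{k}g(\rho^{k})=0,\qquad
g(s)=\int\limits_{0}^{\min(1,s)}(1-r)^{H+3/2}(s-r)^{H-3/2}\,dr. \label{rho}
\end{equation}
Thus $\rho$ is the same for all dimensions, systems and goal sets. The threshold $H=1/2$ is sharp.

For singular arcs of integer order, accumulation of switchings (chattering) was discovered by Fuller \cite{Fuller}. Junction conditions are given in \cite{KKM,MP}, and the stability of chattering is proved in \cite{Kupka,ZB}; see also \cite{BS}. Zelikin and Borisov \cite{ZB} obtain geometric asymptotics at arcs of order two from a finite-dimensional Poincar\'e map. No such map is available here, since every switching time interacts with all earlier and all later ones. Our auxiliary problem is a two-phase obstacle problem for $(-d^{2}/dt^{2})^{H+1/2}$. For exponents below one such problems were studied in \cite{ALP}, with the help of a comparison principle and a monotonicity formula. The one-sided problem for higher exponents is considered in \cite{DHP}. We know of no earlier theorem that determines the switching asymptotics at an arc of fractional order.

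Sec.~\ref{state} contains the assumptions and the maximum principle, and sec.~\ref{aux} a local form of the latter. The central step is in sec.~\ref{uniq}, where every possible scaling limit of the switching times is shown to be a geometric progression. The law (\ref{law}) is derived in sec.~\ref{junc}. Problems in which it occurs, and its stability, are the subject of sec.~\ref{exist}.

\section{Statement of the problem}

\label{state}

The $n\times n$ matrix $A$ and the column $B$ are infinitely differentiable on $[0,1]$, the function $\mathbf{f}$ is summable, and $\mathbf{Q}\subset\mathbb{R}^{n}$ is a Borel set. Let $\Phi$ be the fundamental matrix of (\ref{sys}), let $\mathbf{c}(t)=\Phi(1)\Phi^{-1}(t)B(t)$, and let $\hat{\mathbf{x}}_{0}$ be the final state for $u=0$. Then
\begin{equation*}
\mathbf{x}_{u}(1)=\hat{\mathbf{x}}_{0}+\int_{0}^{1}\xi(t)\mathbf{c}(t)u(t)\,dt .
\end{equation*}
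We assume that $\langle\mathbf{l},\mathbf{c}(t)\rangle\neq0$ almost everywhere for each $\mathbf{l}\ne0$. For constant $A$ and $B$ this is controllability.

The noise is a measurable Gaussian process with mean $m\in C^{\infty}[0,1]$ and continuous covariance
\begin{equation}
K(t,s)=K_{0}(t,s)-|t-s|^{2H}K_{1}(t,s),\qquad 0<H<1. \label{cov}
\end{equation}
Here $K_{1}\in C^{\infty}([0,1]^{2})$ is symmetric, $K_{1}(t,t)>0$, and all derivatives of $K_{0}$ in $t$ are continuous on $(0,1)\times[0,1]$. We assume that the operator with kernel $K$ is injective in $L_{2}[0,1]$.

Fractional Brownian motion plus a smooth mean satisfies these conditions. So does the stationary Mat\'ern process, whose spectral density is proportional to $(\omega_{0}^{2}+\omega^{2})^{-H-1/2}$, $\omega_0>0$. In that case $K_{0}$ and $K_{1}$ are entire functions of $(t-s)^{2}$, and $H=1/2$ gives the Ornstein--Uhlenbeck process.

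For $u\neq0$ the vector $\mathbf{x}_{u}(1)$ has a nondegenerate Gaussian law. Hence $\Psi(\mathbf{y})=\mathbf{P}(\mathbf{x}_{u}(1)+\mathbf{y}\in\mathbf{Q})$ is smooth. Put $M=-\nabla^{2}\Psi(0)$ and define the \textit{switching function}
\begin{equation}
p(t)=m(t)\langle\nabla\Psi(0),\mathbf{c}(t)\rangle-\int_{0}^{1}K(t,s)\langle M\mathbf{c}(t),\mathbf{c}(s)\rangle u(s)\,ds. \label{p}
\end{equation}
The following is the Gaussian counterpart of theorems 1 and 4 of \cite{Smirnov}.

\medskip
\textbf{Theorem 1.} \textit{If $\mathbf{Q}$ is closed, an optimal control exists. For any Borel set $\mathbf{Q}$, an optimal control $u\ne0$ satisfies}
\begin{equation}
u(t)p(t)=|p(t)|\quad\text{\textit{for almost all }}t. \label{pmp}
\end{equation}

\textbf{Proof.} The admissible controls form a weakly compact set. The mean $\mu$ and the covariance $\Sigma$ of $\mathbf{x}_{u}(1)$ are weakly continuous on this set. So for closed $\mathbf{Q}$ the functional $\varphi$ is upper semicontinuous and attains its maximum.

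The derivative of a Gaussian density with respect to $\Sigma$ is half of its Hessian with respect to $\mu$. Therefore the derivative of $\varphi$ at $u\neq0$ in the direction $v-u$ equals $\int_{0}^{1}p\,(v-u)\,dt$. It is nonpositive for all admissible $v$, which is (\ref{pmp}). $\square$

\medskip
A control $u\neq0$ satisfying (\ref{pmp}) is an \textit{extremal}. A \textit{singular arc} is a maximal interval of positive length on which $p=0$. An end $\tau\in(0,1)$ of a singular arc is a \textit{junction}. We call the junction \textit{regular} if
\begin{equation*}
\kappa(\tau)>0,\qquad \kappa(t)\equiv K_{1}(t,t)\langle M\mathbf{c}(t),\mathbf{c}(t)\rangle .
\end{equation*}
This plays the part of the strengthened Legendre (Kelley) condition. By lemma 1 below, $u$ is continuous inside the singular arc near a regular junction. The junction is \textit{tangential} if $u(t)$ tends to $1$ or to $-1$ as $t\to\tau$ along the arc.

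\section{Auxiliary deterministic problem}

\label{aux}

Put
\begin{equation*}
\alpha=H+\tfrac12,\qquad\gamma=H-\tfrac12 .
\end{equation*}
Let $\mathcal{L}$ and $D_{\pm}^{\sigma}$ be the operators on the line with symbols $|\omega|^{2\alpha}$ and $(\pm i\omega)^{\sigma}$. Let $I^{\sigma}$ be the Riemann--Liouville integral from $0$. We use their standard integral representations \cite{SKM}. In particular, $D_{+}^{\sigma}Y$ vanishes on $(-\infty,0)$ if $Y$ does, and off the diagonal $\mathcal{L}$ has the kernel $\mathrm{const}\,|t-s|^{-1-2\alpha}$. Sobolev spaces are denoted by $W_{2}^{\sigma}$.

\medskip
\textbf{Lemma 1.} \textit{Let $u$ be an extremal, and let $\kappa>0$ on a segment $\mathcal{I}\subset(0,1)$. Let $\chi$ be a smooth function supported in the interior of $\mathcal{I}$ and equal to $1$ near a segment $\mathcal{I}'$. Then $Y=\chi p/\sqrt{\kappa}$ belongs to $W_{2}^{2\alpha}(\mathbb{R})$, and}
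\begin{equation}
\mathcal{L}Y=F-bu\ \text{ \textit{on} }\mathcal{I}',\qquad F,b\in C^{1}(\mathcal{I}'),\quad b>0. \label{loc}
\end{equation}
\textit{The function $Y$ is of class $C^{2}$ where it does not vanish. If $H>1/2$, then $Y\in C^{2,2\gamma}(\mathbb{R})$.}

\textbf{Proof.} Put $a=\sqrt{\kappa}$. On $\mathcal{I}^{2}$ the function $K_{1}(t,s)\langle M\mathbf{c}(t),\mathbf{c}(s)\rangle-a(t)a(s)$ is symmetric and vanishes on the diagonal. So it equals $(t-s)^{2}k_{2}(t,s)$ with smooth $k_{2}$. Let $v=au$ on $\mathcal{I}$ and $v=0$ elsewhere. Let $R(t)$ be $|t|^{2H}$, smoothly cut off for large $|t|$. By (\ref{cov}) and (\ref{p}), inside $\mathcal{I}$ we have
\begin{equation*}
p/a=R*v+f_{1},\qquad f_{1}(t)=\frac{1}{a(t)}\int_{\mathcal{I}}|t-s|^{2H+2}k_{2}(t,s)u(s)\,ds+\text{smooth terms}.
\end{equation*}
Convolution with $|t|^{2H+2}$ gains $2\alpha+2$ derivatives locally in $L_2$. Extending $k_{2}$ smoothly and expanding it in a Fourier series in $s$, we get $\chi f_{1}\in W_{2}^{2\alpha+2}$. Hence $\mathcal{L}(\chi f_{1})\in W_{2}^{2}\subset C^{1}$.

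At infinity the Fourier transform of $R$ equals $-C_{H}|\omega|^{-2\alpha}$ up to a rapidly decreasing term, where $C_{H}=2\Gamma(2H+1)\sin\pi H$. So $R*v\in W_{2}^{2\alpha}$, and $\mathcal{L}(R*v)+C_{H}v$ is smooth. Now write
\begin{equation*}
Y=R*v+\chi f_{1}-(1-\chi)(R*v).
\end{equation*}
The image of the last term under $\mathcal{L}$ is smooth on $\mathcal{I}'$. This gives (\ref{loc}) with $b=C_{H}a$.

Where $Y\ne0$ the control is locally constant, so $R*v$ is smooth there. Also $\chi f_1\in C^2$. For $H>1/2$ we have $\chi f_1\in C^3$, and $R''$ has the integrable singularity $|t|^{2\gamma-1}$. Since $v$ is bounded, $R''*v$ is H\"older continuous with exponent $2\gamma$. $\square$

\medskip
The proof bounds the norms of $Y$, $F$, $b$ and $1/b$ in terms of the segments, $\chi$, $\min_{\mathcal I}\kappa$ and the smooth coefficients in (\ref{p}). These bounds use only the inequality $|u|\le1$ for the control.

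Move a regular junction to the origin. Since $\mathcal{L}$ commutes with reflection, we may place the singular arc on the left. A cutoff $\chi$ with small support then produces the following object.

A \textit{local solution} is a compactly supported function $Y$ with the regularity stated in lemma 1, such that $Y=0$ on $(-\infty,0]$, $Y\not\equiv0$ in every neighbourhood of $0$, and
\begin{equation}
\left\{
\begin{array}{ll}
h\equiv\mathcal{L}Y=F-bu,\quad|u|\le1,\quad b>0&\text{on }(-\delta,\delta),\\
uY=|Y|&\text{on }(0,\delta_{1}),
\end{array}
\right. \label{locsol}
\end{equation}
where $0<2\delta_{1}\le\delta\le1$. We denote by $\Lambda$ a common upper bound for $\|h\|_{L_{2}}$, $\|F\|_{C^{1}}$, $\|b\|_{C^{1}}$, $\sup1/b$ and $1/\delta$.

In the rest of this section $H\neq1/2$. Put $N=\lceil\alpha\rceil$, $\beta=N-\alpha\in(0,1)$, $c_{\beta}=\beta/\Gamma(1-\beta)$, and
\begin{equation*}
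w=D_{+}^{N+\alpha}Y,\qquad J_{\varepsilon}(t)=\int_{t}^{\delta}\frac{1-\varepsilon u(s)}{(s-t)^{1+\beta}}\,ds\in[0,\infty],\quad\varepsilon=\pm1.
\end{equation*}
By Fatou's lemma, $J_{\varepsilon}(0)=\infty$ implies that $J_{\varepsilon}(t)\to\infty$ as $t\downarrow0$.

\medskip
\textbf{Lemma 2.} \textit{On the set $\{t\in(0,\delta_{1}):\varepsilon Y(t)>0\}$ the distribution $w$ is a continuous function, and}
\begin{equation}
w(t)=(-1)^{N+1}\varepsilon c_{\beta}b(t)J_{\varepsilon}(t)+O(1). \label{w}
\end{equation}
\textit{The bound for the remainder depends only on $\Lambda$ and $H$.}

\textbf{Proof.} Comparison of symbols gives $w=(-1)^{N}D_{-}^{\beta}h$. On the set in question $u=\varepsilon$, so $h$ is of class $C^{1}$ there and Marchaud's formula applies:
\begin{equation*}
D_{-}^{\beta}h(t)=c_{\beta}\int_{t}^{\infty}\frac{h(t)-h(s)}{(s-t)^{1+\beta}}\,ds .
\end{equation*}
The part $s>\delta$ of the integral is bounded. For $t<s<\delta$ we have $h(t)-h(s)=-\varepsilon b(t)(1-\varepsilon u(s))+O(s-t)$. $\square$

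\medskip
The next lemma expresses the singular control as an average of the control across the junction. The weight is
\begin{equation*}
\Pi(s,r)=\frac{\sin\pi\beta}{\pi}\,\frac{(s/r)^{\beta}}{s+r},\qquad\int_{0}^{\infty}\Pi(s,r)\,dr=1,
\end{equation*}
which is the classical overshoot density of a stable subordinator.

\medskip
\textbf{Lemma 3.} \textit{As $s\downarrow0$,}
\begin{equation}
u(-s)=\int_{0}^{\delta}\Pi(s,r)u(r)\,dr+o(1). \label{poisson}
\end{equation}
\textit{In particular, if $J_{\varepsilon}(0)<\infty$, then $u(-s)\to\varepsilon$.}

\textbf{Proof.} The function $h$ is summable on the line and bounded on $(-\infty,\delta)$. Hence $\int_{t}^{\infty}(r-t)^{-\beta}h(r)\,dr$ is continuous for $t<\delta$. Its derivative is a multiple of $w$, which vanishes for $t<0$. Equating its values at $-T<0$ and at $0$, we get
\begin{equation*}
\int_{0}^{T}(T-s)^{-\beta}h(-s)\,ds=\int_{0}^{\infty}\left(r^{-\beta}-(T+r)^{-\beta}\right)h(r)\,dr.
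\end{equation*}
Euler's beta integral gives $r^{-\beta}-(T+r)^{-\beta}=\int_{0}^{T}(T-s)^{-\beta}\Pi(s,r)\,ds$. By uniqueness for Abel's equation, $h(-s)=\int_{0}^{\infty}\Pi(s,r)h(r)\,dr$. The density $\Pi(s,\cdot)$ concentrates at $0$ as $s\downarrow0$, and $F$, $b$ are continuous. This yields (\ref{poisson}). It follows that $0\le1-\varepsilon u(-s)\le s^{\beta}J_{\varepsilon}(0)+o(1)$. $\square$

\section{Uniqueness theorem}

\label{uniq}

In this section $0<\gamma<1/2$, $\nu=2+\gamma$ and $X=18^{-1/2}=0.2357\ldots$

Let $(t_{k})_{k\in\mathbb{Z}}$ be positive numbers with $\sup t_{k-1}/t_{k}<1$. Put
\begin{gather*}
\Delta_{k}=(t_{k-1},t_{k}),\quad\ell_{k}=t_{k}-t_{k-1},\quad\rho_{k}=t_{k-1}/t_{k},\quad x_{k}=\rho_{k}^{\gamma},\\
w_{0}(r)=\sum_{j:\,t_{j}>r}(-1)^{j}(t_{j}-r)^{\gamma-1},\qquad q_{0}(t)=\int_{0}^{t}(t-r)w_{0}(r)\,dr .
\end{gather*}
The series alternates, so on $\Delta_{k}$
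\begin{equation}
(t_{k}-r)^{\gamma-1}-(t_{k+1}-r)^{\gamma-1}\le(-1)^{k}w_{0}(r)\le(t_{k}-r)^{\gamma-1}. \label{alt}
\end{equation}
With the function $g$ from (\ref{rho}), set
\begin{equation}
E_{i}=\sum_{k\in\mathbb{Z}}(-1)^{k}g(t_{i+k}/t_{i})=(-1)^{i}t_{i}^{-\nu-\gamma}\int_{0}^{t_{i}}(t_{i}-r)^{\nu}w_{0}(r)\,dr. \label{E}
\end{equation}
We call the sequence a \textit{cascade} if for all $k$
\begin{equation}
\ell_{k+1}\ge2\ell_{k},\qquad(-1)^{k}q_{0}(t_{k})\ge0,\qquad E_{k}=0. \label{casc}
\end{equation}
These conditions are invariant under dilations and under shifts of the index. We first confine the ratios of a cascade to a small interval. On that interval the infinite system $E_{k}=0$ turns out to be diagonally dominant.

\medskip
\textbf{Lemma 4.} \textit{In a cascade, $\rho_{k}\le1/7$ for all $k$.}

\textbf{Proof.} Let $k$ be even. On $\Delta_{k-1}$ the function $q_{0}$ is concave and passes from a nonnegative to a nonpositive value. So $q_{0}'(t_{k-1})\le0$, and the total increase of $q_{0}$ on $\Delta_{k}$ is at most $\int_{\Delta_{k}}(t_{k}-r)w_{0}\,dr$. Since $q_{0}(t_{k-1})\le0\le q_{0}(t_{k})$, (\ref{alt}) gives
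\begin{equation}
|q_{0}|\le\ell_{k}^{1+\gamma}/(1+\gamma)\quad\text{on }\Delta_{k}. \label{qb}
\end{equation}
By symmetry this also holds for odd $k$.

It suffices to prove that $\lambda=\ell_{i}/\ell_{i-1}\geq7$ for each $i$, because $t_k=\sum_{i\le k}\ell_i$. We may assume that $i$ is even and $\ell_{i-1}=1$. Put
\begin{equation*}
V(r)=\lambda^{-\nu}(t_{i}-r)^{\nu}-(1+1/\lambda)^{\nu}(t_{i-1}-r)_{+}.
\end{equation*}
By (\ref{casc}), $\int_{0}^{t_{i}}Vw_{0}\,dr\ge0$. We split this integral into three parts.

By (\ref{alt}), the part over $\Delta_{i}$ is at most $\lambda^{\gamma}/(2+2\gamma)$.

On $\Delta_{i-1}$ use the variable $y=t_{i-1}-r$. Then $V=1$ at $y=0$, $V=0$ at $y=1$, and $V''=\nu(1+\gamma)\lambda^{-2}(1+y/\lambda)^{\gamma}<2$. So $V\ge(1-y)^{2}$, and this part is at most
\begin{equation*}
-\int_{0}^{1}(1-y)^{2}\left(y^{\gamma-1}-\lambda^{\gamma-1}\right)dy=-\frac{2}{\gamma(1+\gamma)(2+\gamma)}+\frac{\lambda^{\gamma-1}}{3}.
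\end{equation*}

On $(0,t_{i-2})$ we integrate by parts twice. At $t_{i-2}$ we have $V=0$ and $q_{0}\ge0$, and $V'>0$ because $\nu<\lambda+1$. Also $t_{i}\le2\lambda$. So by (\ref{qb}) this part is at most
\begin{equation*}
\int_{0}^{t_{i-2}}V''|q_{0}|\,dr\le\frac{\nu\,2^{\gamma}}{\lambda^{2}}\sum_{j\ge1}2^{-j\nu}=\frac{\nu}{(4-2^{-\gamma})\lambda^{2}}\le\frac{5}{6\lambda^{2}}.
\end{equation*}

Add the three bounds, multiply by $1+\gamma$ and use $\gamma<1/2$. The result is
\begin{equation*}
1.6\le\tfrac12\lambda^{1/2}+\tfrac12\lambda^{-1/2}+\tfrac54\lambda^{-2}.
\end{equation*}
The right side is convex in $\lambda^{1/2}$. It is below $1.38$ at $\lambda=2$ and below $1.54$ at $\lambda=7$. Since $\lambda\ge2$, we conclude that $\lambda>7$. $\square$

\medskip
\textbf{Lemma 5.} \textit{Let $\rho_{k}\le1/7$ and $E_{k}\ge0$ for all $k$. Then $x_{k}<X$ for all $k$. If all $E_{k}$ vanish, then also $x_{k}>\gamma/4$.}

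\textbf{Proof.} For $s\le1$ write $g(s)=s^{\gamma}/\gamma-e(s)$, where
\begin{equation*}
e(s)=\int_{0}^{s}\left(1-(1-s+y)^{\nu}\right)y^{\gamma-1}dy\le\frac{\nu s^{1+\gamma}}{\gamma(1+\gamma)}.
\end{equation*}
The function $e$ is nonnegative and increasing. The function $g$ decreases on $[1,\infty)$, and $g(1)=1/(2+2\gamma)$. Put
\begin{equation*}
S_{i}=\sum_{k\ge1}(-1)^{k-1}(t_{i-k}/t_{i})^{\gamma}\ge0,\qquad\text{so that}\quad S_{i}=x_{i}(1-S_{i-1}).
\end{equation*}
Estimating the other alternating series in (\ref{E}) by their first terms, we obtain
\begin{equation}
g(1)-g(1/\rho_{i+1})\le E_{i}+S_{i}/\gamma\le g(1)+e(\rho_{i}). \label{S}
\end{equation}

Let $\bar\rho=\sup\rho_{k}$ and $x=\bar\rho^{\,\gamma}$. By (\ref{S}), every $S_{i}$ is at most $\bar S=(\gamma/2+\nu\bar\rho x)/(1+\gamma)$. From $x_{i}=S_{i}+x_{i}S_{i-1}$ we get $x/(1+x)\le\bar S$, that is,
\begin{equation*}
\frac{x}{\gamma}\left(\frac{1}{1+x}-2\bar\rho\right)+x\left(\frac{1}{1+x}-\bar\rho\right)\le\frac12 .
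\end{equation*}
The first bracket is positive, $1/\gamma>2$, and $\bar\rho\le\min(1/7,x^{2})$. Therefore
\begin{equation*}
\frac{3x}{1+x}-5x\min\left(\tfrac17,x^{2}\right)\le\frac12 .
\end{equation*}
The left side is concave on $[X,7^{-1/2}]$ and on $[7^{-1/2},1]$. At the points $X$, $7^{-1/2}$, $1$ it exceeds $0.506$, $0.55$, $0.78$ respectively. Hence $x<X$.

In particular $\rho_{k}<1/18$. For $s\ge18$,
\begin{equation}
g(s)=s^{\gamma-1}\int_{0}^{1}(1-r)^{\nu}(1-r/s)^{\gamma-1}dr\le\tfrac{6}{17}s^{\gamma-1}\le\tfrac{6}{17}X<\tfrac1{12}. \label{gout}
\end{equation}
If $E_{i}=0$, then (\ref{S}) gives $x_{i}\ge S_{i}>\gamma(\frac13-\frac1{12})=\gamma/4$. $\square$

\medskip
\textbf{Lemma 6.} \textit{There is a number $\vartheta=\vartheta(\gamma)\in(2^{-1/2},1)$ with the following property. Let two sequences $(t_k)$, $(\tilde t_k)$ have all $x_{k}$, $\tilde x_k$ in $[\gamma/4,X]$, and put $d_{k}=\log(\rho_{k}/\tilde\rho_{k})$. Then for every $i$}
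\begin{equation}
|d_{i}|\le\frac{100}{\gamma}\sup_{j:\,d_{j}\ne0}\vartheta^{|i-j|}\,|E_{j}-\tilde E_{j}|, \label{contr}
\end{equation}
\textit{where the supremum over the empty set is $0$.}

\textbf{Proof.} Regard $E_{i}$ as a function of the variables $z_{j}=\log\rho_{j}$ on the convex set $\gamma/4\le x_{j}\le X$. For $k\ne0$ let $G_{k}$ be the value of $|sg'(s)|$ at $s=t_{i+k}/t_{i}$.

For $s<1$, differentiation of $g(s)=\int_{0}^{s}(1-s+y)^{\nu}y^{\gamma-1}dy$ gives
\begin{equation*}
s^{\gamma}(1-\nu s/\gamma)\le sg'(s)\le s^{\gamma}.
\end{equation*}
The quantity $X^{1/\gamma}/\gamma$ increases with $\gamma$ on $(0,1/2]$. So $\nu s/\gamma\le5/18$ for $s\le X^{1/\gamma}$. Hence $G_{-1}>G_{-2}>\ldots$ and $G_{-k}\le x_{i}X^{k-1}$.

For $s\ge18$ the function
\begin{equation*}
-sg'(s)=(1-\gamma)s^{\gamma-1}\int_{0}^{1}(1-r)^{\nu}(1-r/s)^{\gamma-2}dr
\end{equation*}
is positive and decreasing. Hence $G_{1}>G_{2}>\ldots$ and $G_{k}\le(\frac{18}{17})^{2}\frac{1-\gamma}{3+\gamma}X^{k(1/\gamma-1)}$.

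The partial derivatives of $E_i$ are tails of alternating series:
\begin{equation*}
\frac{\partial E_{i}}{\partial z_{i-j}}=\sum_{k>j}(-1)^{k}G_{-k}\quad(j\ge0),\qquad
\frac{\partial E_{i}}{\partial z_{i+j}}=\sum_{k\ge j}(-1)^{k}G_{k}\quad(j\ge1).
\end{equation*}
The moduli of two consecutive tails add up to the modulus of the first term of the longer tail. Therefore
\begin{align*}
-\frac{\partial E_{i}}{\partial z_{i}}-\sum_{j<i}\left|\frac{\partial E_{i}}{\partial z_{j}}\right|
&\ge G_{-1}-G_{-2}-(G_{-2}+G_{-4}+\ldots)\\
&\ge x_{i}\left(1-\tfrac{35}{17}X-\frac{\nu}{\gamma}\rho_i\right)\ge x_{i}\left(0.51-\frac{\nu}{\gamma}x_{i}^{1/\gamma}\right).
\end{align*}
The last expression is concave in $x_{i}$. At $x_{i}=\gamma/4$ it is at least $\frac{\gamma}{4}(0.51-\frac{5}{64})>0.1\gamma$. At $x_{i}=X$ it is at least $X(0.51-\frac5{18})>0.05>0.1\gamma$. So it exceeds $0.1\gamma$ throughout.

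On the other side,
\begin{equation*}
\sum_{j>i}\left|\frac{\partial E_{i}}{\partial z_{j}}\right|=G_{1}+G_{3}+\ldots\le\gamma\left(\tfrac{18}{17}\right)^{3}\cdot\frac{(1-\gamma)X^{1/\gamma-1}}{\gamma(3+\gamma)} .
\end{equation*}
The last fraction increases on $(0,1/2]$, since its logarithmic derivative multiplied by $\gamma^{2}$ is $\frac12\log18-\frac{\gamma}{1-\gamma}-\frac{\gamma^{2}}{3+\gamma}>0$. Its value at $1/2$ is $2X/7$. So the sum is less than $0.08\gamma$.

Thus the diagonal entry dominates with margin $0.02\gamma$. Moreover $|\partial E_{i}/\partial z_{j}|\le X^{|i-j|}$. So for $\vartheta$ close to $1$ we have, on the whole convex set,
\begin{equation}
-\frac{\partial E_{j}}{\partial z_{j}}-\sum_{k\ne j}\vartheta^{-|j-k|}\left|\frac{\partial E_{j}}{\partial z_{k}}\right|\ge\frac{\gamma}{100}\quad\text{for all }j. \label{dom}
\end{equation}

Suppose that $d\not\equiv0$ and fix $i$. Since $d$ is bounded, $\vartheta^{|i-j|}|d_{j}|$ attains its maximum at some $j$. Then $d_j\ne0$ and $|d_{k}|\le\vartheta^{-|j-k|}|d_{j}|$ for all $k$. Integrating along the segment that joins the two sequences and using (\ref{dom}), we get $|E_{j}-\tilde E_{j}|\ge\gamma|d_{j}|/100$. As $|d_{i}|\le\vartheta^{|i-j|}|d_{j}|$, (\ref{contr}) follows. $\square$

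\medskip
\textbf{Theorem 2.} \textit{Let $1/2<H<1$. Equation (\ref{rho}) has exactly one root $\rho$ in $(0,1/7]$, and $\gamma/4<\rho^{\gamma}<X$. Every cascade has the form $t_{k}=t_{0}\rho^{-k}$.}

\textbf{Proof.} For a geometric progression, every $E_{i}$ equals the left side of (\ref{rho}). This is a continuous function of the ratio, and it tends to $g(1)>0$ as the ratio tends to $0$. At $1/7$ it is negative by lemma 5, because $7^{-\gamma}>X$. So a root $\rho$ exists, and lemma 5 gives the bounds for it.

Now take any sequence with $\rho_{k}\le1/7$ and $E_{k}=0$ for all $k$. By lemmas 5 and 6 it has the same ratios as $(\rho^{-k})$. This applies to the progression defined by any other root and, by lemma 4, to any cascade. $\square$

\medskip
By (\ref{S}) and (\ref{gout}), $\rho^{\gamma}/(1+\rho^{\gamma})=\gamma/(2+2\gamma)+O(\rho^{1/2})$. Since $\rho<X^{1/\gamma}$, it follows that
\begin{equation*}
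\rho\sim\left(\frac{\gamma}{2+\gamma}\right)^{1/\gamma}\quad\text{as }H\downarrow\tfrac12 .
\end{equation*}
As a numerical check, which is not used below, one can put $H=3/2$ formally in (\ref{rho}) and sum the series in Abel's sense. The resulting equation is satisfied by Fuller's ratio $0.2421\ldots$

\section{Conditions at a junction}

\label{junc}

For $H>1/2$ we have $N=2$ and $\beta=1-\gamma$. Let $u_{*}=(-1)^{k}$ on $(\rho^{k+1},\rho^{k})$, $k\in\mathbb{Z}$, and define
\begin{equation*}
U(s)=\int_{0}^{\infty}\Pi(s,r)u_{*}(r)\,dr,\qquad s>0.
\end{equation*}
This function is continuous and satisfies $U(\rho s)=-U(s)$, so $\max|U|<1$. It is not identically zero, because the Stieltjes transform is injective.

\medskip
\textbf{Theorem 3.} \textit{Let $1/2<H<1$. There is a number $\Lambda_{1}=\Lambda_{1}(\Lambda,H)$ with the following property. Suppose that a local solution satisfies}
\begin{equation}
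\delta_{1}\le1/\Lambda_{1},\qquad J_{1}(t)\ge\Lambda_{1},\quad J_{-1}(t)\ge\Lambda_{1}\quad\text{\textit{for }}0<t<\delta_{1}. \label{crit}
\end{equation}
\textit{Then the zeros of $Y$ in $(0,\delta_{1}]$ are simple and form an infinite sequence $s_{0}>s_{1}>\ldots$ For some $C>0$ and a fixed choice of sign,}
\begin{equation}
s_{k}=C\rho^{k}\left(1+O(\vartheta^{k})\right),\qquad u(-s)=\pm U(s/C)+o(1)\quad(s\downarrow0). \label{asym}
\end{equation}

\textbf{Proof.} Multiply $Y$ and $w$ by the constant $\beta/(2c_{\beta}b(0))$. By lemma 2, for sufficiently large $\Lambda_{1}$,
\begin{equation}
0.99\,\tfrac{\beta}{2}J_{\varepsilon}(t)\le-\varepsilon w(t)\le1.01\,\tfrac{\beta}{2}J_{\varepsilon}(t)\quad\text{if }\varepsilon Y(t)>0,\ 0<t<\delta_{1}. \label{sign}
\end{equation}
Put $q=D_{+}^{\alpha}Y=I^{\beta}Y''$. Since $Y''$ is H\"older continuous with exponent $2\gamma>1-\beta$, we have $q\in C^{1}$ and $q(0)=q'(0)=0$. Also $q''=w$ and $Y=I^{\alpha}q$.

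\smallskip
\textit{Step 1. The zeros are simple and accumulate at $0$.} We use a fractional version of an identity from the oscillation theory of fourth order equations \cite{LN}. Let $Y(T)=0$ with $0<T\le\delta_{1}$. On each component of $\{Y\ne0\}\cap(0,T)$ we have $\int Y'q'=-\int Yw>0$ by (\ref{sign}). At least one such component exists, and $Y'=0$ almost everywhere on $\{Y=0\}$. Hence
\begin{equation}
Y'(T)q(T)=\int_{0}^{T}Y'q'\,dt+\int_{0}^{T}Y''\,I^{\beta}Y''\,dt>0. \label{energy}
\end{equation}
Here the last integral is nonnegative because the kernel $|t-s|^{\beta-1}$ is positive definite. So all zeros are simple.

Suppose that there are only finitely many zeros. Then $\varepsilon Y>0$ on some interval $(0,T)$. On this interval $\varepsilon q''<0$, hence $\varepsilon q<0$, hence $\varepsilon Y=I^{\alpha}(\varepsilon q)<0$. This is a contradiction.

Write $t_{-k}=s_{k}$, and use the symbols $\Delta_k$, $\ell_k$, $\rho_k$ of sec.~\ref{uniq} for $k\le0$. After changing the signs of $Y$, $u$ and $F$ if necessary, $w$ has the sign $(-1)^{k}$ on $\Delta_{k}$. Then $Y'(t_{k})$ has the sign $(-1)^{k}$, and (\ref{energy}) gives
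\begin{equation}
(-1)^{k}q(t_{k})>0. \label{qs}
\end{equation}

\smallskip
\textit{Step 2. The ratios stay away from $0$ and $1$.} The control equals some $\varepsilon$ on $\Delta_{k}$ and $-\varepsilon$ on $\Delta_{k+1}$. So on $\Delta_k$ the quantity $\frac{\beta}{2}J_{\varepsilon}$ obeys the upper bound in (\ref{alt}) for $k\le0$, and the lower bound for $k\le-1$. By (\ref{sign}), $|w|$ obeys these bounds up to the factors $1.01$ and $0.99$.

For $k\le-1$, Taylor's formula at $t_k$ and (\ref{qs}) give
\begin{equation*}
\frac{1}{\ell_{k}}\int_{\Delta_{k}}(r-t_{k-1})|w|\,dr\le(-1)^{k}q'(t_{k})\le\frac{1}{\ell_{k+1}}\int_{\Delta_{k+1}}(t_{k+1}-r)|w|\,dr.
\end{equation*}
With $\lambda=\ell_{k+1}/\ell_{k}$ this implies
\begin{equation*}
(1+\gamma)\int_{0}^{1/\lambda}(1-\lambda y)\left(y^{\gamma-1}-(1+y)^{\gamma-1}\right)dy\le\frac{1.01}{0.99}<1.03 .
\end{equation*}
The left side decreases in $\lambda$. At $\lambda=2$ it is at least $2^{-\gamma}/\gamma-(1+\gamma)/4\ge\sqrt2-\frac38>1.03$. Hence $\ell_{k+1}>2\ell_{k}$, and $\rho_{k}\le1/2$.

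Evaluating $J_{\varepsilon}$ in (\ref{w}), we now find that
\begin{equation}
w(t)=(1+O(t))\sum_{j\le0:\ t_{j}>t}(-1)^{j}(t_{j}-t)^{\gamma-1}+O(1)\qquad(t\downarrow0). \label{wexp}
\end{equation}
In particular, $w$ is summable near $0$, and there $q=I^{2}w$ and $Y=I^{\nu+1}w$. The equality $Y(t_{i})=0$ becomes
\begin{equation}
\int_{0}^{t_{i}}(t_{i}-r)^{\nu}w(r)\,dr=0,\qquad i\le-1. \label{zero}
\end{equation}
On $\Delta_{i}$ we have $t_{i+1}-r\ge3(t_{i}-r)$, and also $\ell_i\ge t_i/2$. So the part of (\ref{zero}) over $\Delta_{i}$ has modulus at least $c_{1}t_{i}^{\nu+\gamma}$ with $c_1>0$. The remaining part has modulus at most $c_{2}t_{i}^{\nu}t_{i-1}^{\gamma}$. Hence $\inf\rho_{i}>0$.

\smallskip
\textit{Step 3. The ratios converge.} By step 2, every sequence of indices $i\to-\infty$ has a subsequence along which $t_{i+k}/t_{i}\to\bar t_{k}\in(0,\infty)$ for each $k\in\mathbb{Z}$. By (\ref{wexp}), the functions $(-1)^{i}t_{i}^{1-\gamma}w(t_{i}r)$ then converge in $L_{1}(0,T)$, for every $T$, to the function $w_{0}$ of the sequence $(\bar t_{k})$. Indeed, the rescaled term with $j=i+k$ has norm $O(2^{-\gamma|k|})$, uniformly in $i$.

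The inequalities $\ell_{k+1}\geq2\ell_{k}$ and the relations (\ref{qs}), (\ref{zero}) pass to the limit and show that $(\bar t_{k})$ is a cascade. By theorem 2 its ratios equal $\rho$. Therefore $\rho_{i}\to\rho$ as $i\to-\infty$.

\smallskip
\textit{Step 4. The rate.} Choose $i_{0}$ so that $x_{i}\in[\gamma/4,X]$ for $i\le i_{0}$. Keep the points $t_{i}$ with $i\le i_{0}$, and continue them to the right as a geometric progression with ratios $\rho_i=\rho$. By (\ref{wexp}) and (\ref{zero}), the new sequence has $E_{j}=O(t_{j}^{1-\gamma})=O(2^{-|j|/2})$ as $j\to-\infty$. Compare it with $(\rho^{-k})$ by lemma 6. Since $d_{j}=0$ for $j>i_{0}$, we get $\log(\rho_{i}/\rho)=O(\vartheta^{|i|})$. Summation gives the first formula in (\ref{asym}).

Consequently, near $0$ the functions $u(r)$ and $\pm u_{*}(r/C)$ differ only on a set of finite measure $dr/r$. The function $r\Pi(s,r)$ is bounded by $1$ and tends to $0$ pointwise as $s\downarrow0$. So the second formula follows from (\ref{poisson}) by dominated convergence. $\square$

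\medskip
\textbf{Theorem 4.} \textit{Let $\tau$ be a regular junction of an extremal $u$ of the problem (\ref{sys})--(\ref{fun}).}

\textit{a) If $H\le1/2$, then $p$ does not change sign near $\tau$. If $H<1/2$, the junction is tangential.}

\textit{b) Let $1/2<H<1$, and let the junction not be tangential. Then, on the nonsingular side and near $\tau$, the zeros of $p$ are simple and form an infinite sequence $\tau_{k}$ that obeys (\ref{law}) with $\rho$ given by (\ref{rho}). On the singular side}
\begin{equation*}
u(t)=\pm U(|t-\tau|/C)+o(1)\qquad(t\to\tau).
\end{equation*}
\textit{In particular, the singular control has no limit at $\tau$ and stays away from $\pm1$ near $\tau$.}

\textbf{Proof.} Pass to a local solution. In case b), lemma 3 gives $J_{1}(0)=J_{-1}(0)=\infty$. So (\ref{crit}) holds for small $\delta_{1}$, and theorem 3 applies.

Let $H<1/2$, so that $N=1$. Suppose that $J_{\varepsilon}(0)=\infty$. By lemma 2, for small $\delta_{1}$ we have $\varepsilon w>0$ wherever $\varepsilon Y>0$ in $(0,\delta_1)$. At these points
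\begin{equation*}
w(t)=\frac{1}{\Gamma(-1-\alpha)}\int_{0}^{\infty}\frac{Y(t-r)-Y(t)+rY'(t)}{r^{2+\alpha}}\,dr,\qquad\Gamma(-1-\alpha)>0 .
\end{equation*}
Hence $\varepsilon Y$ cannot attain a positive maximum over $(-\infty,T]$, $T<\delta_{1}$, at an interior point. So once $\varepsilon Y$ is positive, it stays positive up to $\delta_1$. It is not positive on all of $(0,\delta_{1})$, for then $J_{\varepsilon}(0)$ would be finite. Thus $J_{\varepsilon}(0)=\infty$ implies that $\varepsilon Y\le0$ near $0$.

Since $J_{1}(0)+J_{-1}(0)=\infty$, this happens for at least one $\varepsilon$. Since $Y\not\equiv0$ near $0$, it happens for only one. So $Y$ keeps its sign, and the junction is tangential by lemma 3.

For $H=1/2$ the equation reads $Y''=bu-F$. Choose $\varepsilon$ with $b(0)-\varepsilon F(0)>0$. Near $0$ the function $\varepsilon Y$ is strictly convex wherever it is positive, so it has no positive local maximum. Hence, just to the right of $0$, either $\varepsilon Y>0$ throughout or $\varepsilon Y\le0$ throughout. $\square$

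\section{Existence and stability of chattering}

\label{exist}

From now on $1/2<H<1$. To produce singular arcs we use a nonlocal form of the energy method for free boundaries \cite{ADS}.

\medskip
\textbf{Lemma 7.} \textit{Let functions $Y_{j}$ be supported in a fixed segment, be bounded in $C^{2,2\gamma}$, and tend to zero uniformly. Suppose that $Y_{j}\,\mathcal{L}Y_{j}\le-\eta|Y_{j}|$ on an open interval, where $\eta>0$ and $\mathcal LY_j\in L_2$. Then on each compact subset of this interval $Y_{j}=0$ for all large $j$.}

\textbf{Proof.} Fix a point $t_{*}$ of the compact subset, and fix $r_{0}$ smaller than the distance from the subset to the ends of the interval. Dropping the index $j$, put
\begin{equation*}
Y_{r}(t)=r^{-2\alpha}Y(t_{*}+rt),\qquad\sigma(r)=\int_{-1}^{1}|Y_{r}|\,dt,\qquad\Omega(r)=\sum_{k\ge0}\sigma(2^{k}r).
\end{equation*}
The rescaling preserves the assumed inequality. It also preserves the H\"older seminorm of $Y''$, since $2\alpha=2+2\gamma$.

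Take smooth cutoffs with values in $[0,1]$: $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac34,\frac34]$, and $\zeta$ supported in $(-\frac23,\frac23)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $Z=\chi Y_{r}$ with $r\le r_{0}$. On the support of $\zeta$ we have $|\mathcal{L}(Y_{r}-Z)|\le c\,\Omega(r)$. So for small $\Omega(r)$,
\begin{equation*}
\frac{\eta}{2}\int\zeta|Z|\le-\int\zeta Z\,\mathcal{L}Z=-\int\zeta Z'\,\mathcal{L}_{0}Z'-\int\zeta'Z\,\mathcal{L}_{0}Z',
\end{equation*}
where $\mathcal{L}_{0}$ has the symbol $|\omega|^{2\gamma}$.

By the pointwise inequality $2y\,\mathcal{L}_{0}y\ge\mathcal{L}_{0}(y^{2})$ of \cite{CC}, the first term on the right is at most $c\int Z'^{2}\le c\|Z\|_{L_{1}}\|Z''\|_{L_\infty}$. The second term has the same bound, because $2\gamma<1$. Thus
\begin{equation*}
\sigma(r/2)\le c'\eta^{-1}\|Z''\|_{L_\infty}\,\sigma(r).
\end{equation*}
By interpolation between $L_{1}$ and $C^{2,2\gamma}$, the norm $\|Z''\|_{L_\infty}$ is small when $\sigma(r)$ is small. So there is $\eta_{0}>0$, independent of $j$, $t_*$ and $r$, such that $\Omega(r)\le\eta_{0}$ implies $\sigma(r/2)\le\sigma(r)/2$.

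For large $j$ we have $\Omega(r_{0})\le\eta_{0}/2$, uniformly in $t_*$. By induction, $\Omega(2^{-k}r_{0})\le\eta_{0}$ and $\sigma(2^{-k}r_{0})\le2^{-k}\sigma(r_{0})$ for all $k$. Hence $Y(t_{*})=0$. $\square$

\medskip
In the next theorem, a small distance $d$ to the goal is equivalent, by scaling, to a large bound on the control.

\medskip
\textbf{Theorem 5.} \textit{Let $\xi$ be a Mat\'ern process with $1/2<H<1$ and constant mean $m>0$. Let $\mathbf{Q}=\{\mathbf{x}:\langle\mathbf{l},\mathbf{x}-\hat{\mathbf{x}}_{0}\rangle\ge d\}$, where $\langle\mathbf{l},\mathbf{c}(t)\rangle>0$ on $[0,1]$. Then for all sufficiently small $d>0$ the optimal control is unique and has exactly one singular arc $[\tau',\tau'']$. This arc is not the whole of $[0,1]$, and all zeros of $p$ outside it are simple. Each end of the arc that lies in $(0,1)$ is a regular nontangential junction, and so obeys (\ref{law}).}

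\textbf{Proof.} Put $a=\langle\mathbf{l},\mathbf{c}\rangle$ and $v=au$, and extend $u$ and $v$ by zero outside $[0,1]$. Write $K(t,s)=k(t-s)$ and $\|v\|_{K}^{2}=\int v\,(k*v)$. We have $\varphi(0)=0$. For $u\neq0$, $\varphi(u)$ is the standard normal distribution function at the point
\begin{equation*}
z=\Big(m\int v-d\Big)\Big/\|v\|_{K}.
\end{equation*}
An optimal control exists by theorem 1. Comparison with $u=1$ shows that the optimal $z$ is bounded below by a positive constant for small $d$.

If two controls are optimal, comparison with their half-sum forces equality in the triangle inequality. So they are positively proportional. Since $d\ne0$, they coincide.

Differentiation of $\Psi$ shows that $M$ is a positive multiple of $\mathbf{l}\mathbf{l}^{T}$, so $\kappa>0$. It also shows that $p$ is a positive multiple of $a\tilde p$, where
\begin{equation*}
\tilde p=m\|v\|_{K}/z-k*v .
\end{equation*}

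We claim that $k*v$ is not constant on $[0,1]$ for any bounded $v\ne0$ supported there. Indeed, $\omega^{2}\hat k(\omega)$ is bounded, so $(k*v)''\in L_{2}$. If $k*v$ were constant on $[0,1]$, we would have
\begin{equation*}
0=-\int v\,(k*v)''\,dt=\frac{1}{2\pi}\int\omega^{2}\hat k\,|\hat v|^{2}\,d\omega>0 .
\end{equation*}
The claim follows. In particular, $\tilde p\not\equiv0$ on $[0,1]$.

Next, the optimal $v$ tends weakly to $0$ as $d\to0$. A nonzero weak limit point would maximize $\int v/\|v\|_{K}$ among the admissible functions, and hence, by homogeneity, among all bounded functions on $[0,1]$. Its Euler equation says that $k*v$ is constant on $[0,1]$, which is impossible. Consequently $\|v\|_{K}\to0$, and $\tilde p\to0$ locally uniformly on the line.

Extend $a$ to a smooth positive function on the line. The proof of lemma 1 applies to $Y=\chi\tilde p$ on any segment of the line, with $b$ and all bounds independent of $d$. The functions $F=\mathcal{L}Y+bu$ are bounded in $C^{1}$ and tend to $0$ as distributions. So they tend to $0$ uniformly. Inside $(0,1)$ we have $Y\mathcal{L}Y\le(|F|-b)|Y|$ on $\mathcal I'$. By lemma 7 there is a singular arc $[\tau',\tau'']$ with $\tau'\to0$ and $\tau''\to1$ as $d\to0$.

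Suppose that $\tau''<1$. Take $\chi$ supported in $(\frac12,2)$ and equal to $1$ near $[\frac34,\frac32]$. With the origin moved to $\tau''$, we obtain a local solution with $\delta=\frac18$, $\delta_{1}=1-\tau''$, and $\Lambda$ independent of $d$. Since $u=0$ to the right of $\delta_1$,
\begin{equation*}
J_{\pm1}(t)\ge\int_{\delta_{1}}^{\delta}s^{-1-\beta}ds\qquad(0<t<\delta_{1}).
\end{equation*}
The right side tends to infinity as $d\to0$. So (\ref{crit}) holds, and theorem 3 gives all the assertions on $[\tau'',1]$. The end $\tau'$ is treated in the same way. $\square$

\medskip
For the last theorem consider a sequence of problems, indexed by $j$, that satisfy the assumptions of sec.~\ref{state} with the same $H$. We say that it \textit{converges} to the problem (\ref{sys})--(\ref{fun}) if the following conditions hold:

1) $\hat{\mathbf{x}}_{0}$ converges, and $A$, $B$, $m$, $K_{1}$ converge uniformly with all derivatives;

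2) $K_{0}$ converges uniformly, and its derivatives in $t$ converge locally uniformly on $(0,1)\times[0,1]$;

3) the indicators of $\mathbf{Q}_{j}$ converge locally in $L_{1}$ to that of $\mathbf Q$, and all $\mathbf{Q}_{j}$ avoid a fixed neighbourhood of $\hat{\mathbf{x}}_{0}$.

\medskip
\textbf{Theorem 6.} \textit{Let $1/2<H<1$. Suppose that the limit problem has a unique optimal control $u$, and that $u$ has a regular nontangential junction $\tau$. Let $u_{j}$ be optimal in the $j$-th problem. Then for large $j$ the control $u_{j}$ has a regular nontangential junction $\tau^{(j)}$, and $\tau^{(j)}\to\tau$.}

\textbf{Proof.} Since $u\neq0$ and $p\not\equiv0$, we have $\varphi_{j}(u)\to\varphi(u)>0$. Let $u_{j}\to v$ weakly along a subsequence. If $v=0$, then $\varphi_{j}(u_{j})\to0$ by condition 3), which contradicts optimality. So $v\ne0$, the Gaussian densities converge, and $\varphi(v)=\lim\varphi_{j}(u_{j})\ge\varphi(u)$. Hence $v=u$.

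Thus $u_{j}\to u$ weakly, and $\nabla\Psi_{j}(0)$ and $M_{j}$ converge. Near $\tau$ we have $p_{j}\to p$ and $\kappa_j\to\kappa$ uniformly, and the bounds in lemma 1 are uniform in $j$. As in the proof of theorem 5, $F_{j}\to F$ and $b_{j}\to b$ uniformly.

Take $\tau$ as the origin, with the singular arc on the left. By theorem 4, $|u|<1$ on some singular interval $(-\delta_{0},0)$; we take $\delta_0$ so small that $\kappa>0$ on $[-\delta_0,\delta_0]$. For a cutoff supported in $(-\delta_0,0)$ we have $Y=0$, so $|F|=b|u|<b$ on $\mathcal I'$. By lemma 7, $p_{j}$ vanishes on any given compact subset of $(-\delta_{0},0)$ for large $j$. Since $p\not\equiv0$ in every neighbourhood of $0$, the right end $\tau^{(j)}$ of the resulting singular arc tends to $0$.

A fixed cutoff supported in $(-\delta_{0}/2,\delta_{0}/2)$ now gives local solutions at the points $\tau^{(j)}$, with common $\delta$ and $\Lambda$. For $0<r<\delta/2$ and large $j$, their functions $J_{\varepsilon}$ are bounded below on $(\tau^{(j)},r)$ by
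\begin{equation*}
\int_{r}^{\delta/2}\frac{1-\varepsilon u_{j}(s)}{(2s)^{1+\beta}}\,ds\ \longrightarrow\ \int_{r}^{\delta/2}\frac{1-\varepsilon u(s)}{(2s)^{1+\beta}}\,ds\qquad(j\to\infty).
\end{equation*}
By lemma 3 the limit exceeds $\Lambda_{1}$ for both signs $\varepsilon$ if $r$ is small. So for small $r$ and large $j$ condition (\ref{crit}) holds with $\delta_{1}=r/2$, and theorem 3 applies. $\square$

\medskip
\textbf{Example 1}. Let $\dot x=\xi u$, $x(0)=0$ and $\mathbf{Q}=[d,\infty)$, with $\xi$ as in theorem 5 and $d>0$ small. By uniqueness, the optimal control satisfies $u(1-t)=u(t)$. So it consists of a chattering entry, one singular arc and a chattering exit, and both junctions obey (\ref{law}).

\textbf{Example 2}. In theorem 5, fix a small $d$ and replace the half-space by a closed ball that lies in it and touches its boundary at a fixed point. By theorems 1 and 6, for all sufficiently large radii an optimal control exists, and every optimal control has a junction obeying (\ref{law}).

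\medskip
Two questions are left open. For $H>1/2$ we have not classified the tangential junctions, nor shown that generic problems have none. We have also not studied accumulation of switchings away from singular arcs.

\begin{thebibliography}{99}
\bibitem{Smirnov} I.P. Smirnov, \textit{Optimal control of a linear system with multiplicative noise at control parameter.} arXiv:1010.0510, 2010.

\bibitem{Fuller} A.T. Fuller, \textit{Study of an optimum non-linear control system.} J. Electronics and Control. 1963, v. \textbf{15}, p. 63--71.

\bibitem{KKM} H.J. Kelley, R.E. Kopp, H.G. Moyer, \textit{Singular extremals.} In: Topics in optimization. Academic Press: New York, 1967, p. 63--101.

\bibitem{MP} J.P. McDanell, W.F. Powers, \textit{Necessary conditions for joining optimal singular and nonsingular subarcs.} SIAM J. Control. 1971, v. \textbf{9}, p. 161--173.

\bibitem{Kupka} I. Kupka, \textit{The ubiquity of Fuller's phenomenon.} In: Nonlinear controllability and optimal control. Dekker: New York, 1990, p. 313--350.

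\bibitem{ZB} M.I. Zelikin, V.F. Borisov, \textit{Theory of chattering control.} Birkh\"auser: Boston, 1994.

\bibitem{BS} F. Boarotto, M. Sigalotti, \textit{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities.} Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire. 2019, v. \textbf{36}, p. 327--346.

\bibitem{ALP} M. Allen, E. Lindgren, A. Petrosyan, \textit{The two-phase fractional obstacle problem.} arXiv:1212.1492, 2012.

\bibitem{DHP} D. Danielli, A. Haj Ali, A. Petrosyan, \textit{The obstacle problem for a higher order fractional Laplacian.} arXiv:2305.07201, 2023.

\bibitem{SKM} S.G. Samko, A.A. Kilbas, O.I. Marichev, \textit{Fractional integrals and derivatives.} Gordon and Breach: Yverdon, 1993.

\bibitem{LN} W. Leighton, Z. Nehari, \textit{On the oscillation of solutions of self-adjoint linear differential equations of the fourth order.} Trans. Amer. Math. Soc. 1958, v. \textbf{89}, p. 325--377.

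\bibitem{ADS} S.N. Antontsev, J.I. D\'iaz, S. Shmarev, \textit{Energy methods for free boundary problems.} Birkh\"auser: Boston, 2002.

\bibitem{CC} A. C\'ordoba, D. C\'ordoba, \textit{A pointwise estimate for fractionary derivatives with applications to partial differential equations.} Proc. Natl. Acad. Sci. USA. 2003, v. \textbf{100}, p. 15316--15317.
\end{thebibliography}
\end{document}
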